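\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ep}{\epsilon}
\newcommand{\idx}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\Fb}{\overline{F}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\Zt}{\tilde{Z}}
\DeclareMathOperator*{\argmin}{\mathrm{argmin}}

\title{A Note on the Moments Required by\\ KL-UCB, KL-UCB+ and IMED}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\allowdisplaybreaks[4]

\begin{abstract}
The KL-UCB$(\alpha)$ policy uses the threshold $\log(t/N^{\alpha})$ for an arm with $N$ samples, and for Bernoulli rewards it is asymptotically optimal whatever the value of $\alpha$. This note determines what $\alpha$ costs when the rewards are only bounded above. KL-UCB ($\alpha=0$) is asymptotically optimal for all rewards with finite means, and its threshold cannot be lowered by any unbounded nondecreasing function of $N$. For $\alpha>0$ we give a necessary and sufficient condition for optimality. Up to a logarithm, it says that the best arm has a moment of order $2/(2-\alpha)$ if $\alpha\le1$, and of order $1+\alpha$ if $\alpha\ge1$. The condition for KL-UCB+ ($\alpha=1$) is also necessary and sufficient for IMED, whose known analysis assumes an exponential moment. For heavier, regularly varying tails the regret is polynomial, and we obtain its exact leading constant.
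\end{abstract}

\section{Overview}
The regret of a consistent policy for the stochastic bandit problem is at least a problem-dependent multiple of $\log T$ \cite{lai}\cite{burnetas}. The KL-UCB policy \cite{gc}\cite{cappe} attains this bound in many models. Its variant KL-UCB+ \cite{gc} lowers the threshold $\log t$ to $\log(t/N_i(t))$, where $N_i(t)$ is the number of samples from arm $i$ before round $t$. A similar correction appears in \cite{lai87} and in the policies DMED \cite{dmed} and IMED \cite{imed}. Honda \cite{honda} introduced the family KL-UCB$(\alpha)$, with threshold $\log(t/N_i(t)^{\alpha})$, and proved by a waiting-time argument that all its members are asymptotically optimal for Bernoulli rewards.

It is cautioned in \cite{honda} that KL-UCB and KL-UCB+ need not be optimal in the same models. No model separating them is given there: in the example discussed, normal rewards with unknown variances, KL-UCB already fails \cite{chk}. This leads to the question of what a larger $\alpha$ requires of the reward distributions.

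In this note we answer the question for distributions on $(-\infty,1]$, the model for which IMED was designed. What a larger $\alpha$ requires is a higher moment of the best arm. KL-UCB needs only the mean, whereas KL-UCB+ and IMED need, up to a logarithm, the variance. For example, if the best arm has a Pareto lower tail of index $3/2$, then KL-UCB attains the logarithmic lower bound and the other two policies have regret of order $\sqrt{T}$. The model is correctly specified in this example and all three policies use the same statistic.

The closest earlier results are those of Honda and Takemura \cite{semi}\cite{imed}, who analyzed DMED and IMED on $(-\infty,1]$ assuming a finite moment generating function near the origin. For rewards in $[0,1]$, versions of the empirical KL-UCB policy were proved optimal in \cite{switch}\cite{ajk}. For heavy-tailed classes, \cite{ajk}\cite{panda} prove optimality with a larger threshold, namely $\log t+2\log\log t$ plus a term that increases with $N_i(t)$. The models in which some policy attains the lower bound are characterized in \cite{ramdas}. Our subject is therefore not the existence of an optimal policy, but the exact range of validity of the standard policies without enlarged thresholds. To our knowledge, no result of this kind was available on $(-\infty,1]$ without an exponential moment.

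We start from the waiting times of \cite{honda}\cite{dmed}\cite{imed}. Those analyses add up the waiting times over the sample sizes, which here loses at least one full moment. We replace the sum by a maximum that determines the regret from both sides. The usual deviation bounds for the empirical divergence \cite{imed}\cite{ajk} carry a factor polynomial in the sample size, and are too weak to evaluate this maximum. The factor was recently removed for a fixed sample size \cite{ming}, but a tail bound $1/t$, even uniform in the sample size, would give $\mathrm{O}(\log T)$ where we need $\mathrm{o}(\log T)$. We instead compare the statistic with a product of geometrically many size-biased factors. This step is modeled on Lindley's equation and the Pollaczek--Khinchine formula \cite{asmussen}. The exact constants come from the single-big-jump principle for heavy tails \cite{nagaev}. That underestimating the best arm makes the regret of optimized policies heavy-tailed was shown, in other models, in \cite{fan}.

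\section{Problem Setting}
There are $K\ge2$ arms with rewards in $(-\infty,1]$. It is convenient to work with the \emph{loss}, which is one minus the reward. The $n$-th pull of arm $i$ gives the loss $Y_{i,n}\ge0$ with distribution $F_i$ and mean $m_i<\infty$, and all losses are independent. As in \cite{honda}, the best arm is unique and its expected reward is less than one, so we label the arms so that
\[
0<m_1<m_2\le\dots\le m_K .
\]
We write $\Delta_i=m_i-m_1$ and $\Delta=\Delta_2$. If $i(t)$ is the arm pulled at round $t$, then $\regret(T)=\sum_{t\le T}\Delta_{i(t)}$.

For a distribution $F$ on $[0,\infty)$ with finite mean and $\ell>0$, let
\[
D(F,\ell)=\max_{0\le\lambda\le1}\E_{Y\sim F}\log\left(1-\lambda+\lambda Y/\ell\right).
\]
The objective is concave in $\lambda$ and vanishes at $0$. Its derivative at $0$ shows that $D(F,\ell)>0$ if and only if the mean of $F$ exceeds $\ell$. Comparing the integrands gives $0\le D(F,\ell')-D(F,\ell)\le\log(\ell/\ell')$ for $\ell'\le\ell$, so $D$ is continuous and nonincreasing in $\ell$.

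By the duality of \cite{dmed}\cite{semi}, $D(F,\ell)$ is the infimum of $\mathrm{KL}(F\Vert G)$ over distributions $G$ on $[0,\infty)$ with mean less than $\ell$.\footnote{A finite mean suffices for this identity. Put $\xi=1-\lambda+\lambda Y/\ell$. For such $G$ we have $\mathrm{KL}(F\Vert G)\ge\E_F\log\xi-\log\E_G\xi\ge\E_F\log\xi$. Conversely, let the mean of $F$ exceed $\ell$. At the maximizing $\lambda$ we have $\E_F[1/\xi]\le1$, with equality if $\lambda<1$. The measure $\rd F/\xi$, completed by an atom at $0$, has mean $\ell$ and divergence $D(F,\ell)$. Continuity in $\ell$ finishes the argument.} Hence the lower bound of \cite{burnetas} for consistent policies reads
\[
\liminf_{T\to\infty}\frac{\E[\regret(T)]}{\log T}\ge C^*:=\sum_{i\ge2}\frac{\Delta_i}{D(F_i,m_1)} .
\]
We call a policy \emph{asymptotically optimal} on $(F_1,\dots,F_K)$ if $\E[\regret(T)]/\log T\to C^*$.

Let $\hat F_i(t)$ be the empirical distribution of the $N_i(t)$ losses of arm $i$ observed before round $t$. The UCB score of the arm is $1-L_i(t)$, where
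\begin{align}
L_i(t)=\inf\left\{\ell>0:\ N_i(t)D(\hat F_i(t),\ell)\le\log_+\frac{t}{N_i(t)^{\alpha}}\right\}\label{index}
\end{align}
and $\log_+x=\max\{0,\log x\}$. The positive part matters only for $\alpha>1$, where it keeps the set nonempty. With this convention, Algorithm~\ref{alg} reduces to the policy of \cite{honda} when the rewards are in $\{0,1\}$.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInput{Parameter}{Parameter}
\Parameter{$\alpha\ge 0$.}
Take one sample from every arm.\;
\For{$t=K+1,K+2,\dots$}{
 Choose $i(t)\in\argmin_{i}L_i(t)$, breaking ties arbitrarily.
}
\caption{KL-UCB$(\alpha)$ Policy for Rewards Bounded Above}\label{alg}
\end{algorithm}

The IMED policy \cite{imed} has the same initialization and then minimizes
\[
N_i(t)D(\hat F_i(t),\hat m(t))+\log N_i(t),
\]
where $\hat m(t)$ is the smallest empirical mean loss and $D(F,0)=\lim_{\ell\downarrow0}D(F,\ell)$.

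\section{Result}
Throughout, $Y$ is a loss of the best arm and $\Fb(y)=\Pr[Y>y]$. Define
\[
p=p(\alpha)=\begin{cases}2/(2-\alpha),&0\le\alpha\le1,\\ 1+\alpha,&\alpha\ge1.\end{cases}
\]

\begin{theorem}\label{thm1}
{\rm(i)} KL-UCB$(0)$ is asymptotically optimal on every instance.

\noindent{\rm(ii)} For $\alpha>0$, KL-UCB$(\alpha)$ is asymptotically optimal on an instance if and only if
\begin{align}
\E[\min\{Y^{p},T\}]=\mathrm{o}(\log T)\qquad(T\to\infty).\label{cond}
\end{align}
{\rm(iii)} IMED is asymptotically optimal on an instance if and only if \eqref{cond} holds with $p=2$.
\end{theorem}

In particular, $\E[Y^p]<\infty$ is sufficient, and finiteness of all moments of order less than $p$ is necessary. The suboptimal arms need only finite means.

The next theorem gives the regret at and beyond this boundary. Recall that $f$ is regularly varying with index $\zeta$ if $f(ux)/f(x)\to u^{\zeta}$ as $x\to\infty$ for every $u>0$.

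\begin{theorem}\label{thm2}
Let $\alpha>0$ and let $\Fb$ be regularly varying with index $-\beta$, where $1<\beta\le p$. Then KL-UCB$(\alpha)$ satisfies
\[
\E[\regret(T)]\sim C^*\log T+\kappa\,\Delta^{1-\beta}H(T),\qquad H(T)=\int_1^Th(t)\,\rd t,
\]
where
\[
h(t)=\begin{cases}t\,\Fb(t^{2-\alpha}),&\alpha\le1,\\[1mm] t^{1/\alpha}\Fb(t^{1/\alpha}),&\alpha\ge1,\end{cases}
\qquad
\kappa=\begin{cases}
\e^{-\beta}/(1-\beta(1-\alpha)),&\alpha<1,\\
(1-\beta\e^{1-\beta})/(\beta-1)^2,&\alpha=1,\\
\beta/(\beta-1),&\alpha>1.
\end{cases}
\]
\end{theorem}

Finally, the failure cannot be avoided by a correction milder than a power.

\begin{theorem}\label{thm3}
Replace $N_i(t)^{\alpha}$ in \eqref{index} by $g(N_i(t))$, where $g:\mathbb{N}\to[1,\infty)$ is nondecreasing. If $g$ is bounded, the policy is asymptotically optimal on every instance. If $g$ is unbounded, there is a two-armed instance on which $\limsup_{T}\E[\regret(T)]/\log T=\infty$.
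\end{theorem}

\begin{remark}{\rm
Let $\Fb(y)\sim cy^{-\beta}$ with $1<\beta<p$. The regret is then asymptotic to a constant times $T^{2-\beta(2-\alpha)}$ for $\alpha\le1$, and to a constant times $T^{1-(\beta-1)/\alpha}$ for $\alpha\ge1$. At $\beta=p$ it is logarithmic with a constant larger than $C^*$. For instance, if $\Fb(y)\sim c/y^2$, then KL-UCB+ has
\[
\lim_{T\to\infty}\frac{\E[\regret(T)]}{\log T}=C^*+\left(1-\frac2{\e}\right)\frac{c}{\Delta}.
\]
Lemmas~\ref{lem_red} and \ref{lem_max} and \eqref{claim} below also show that, for $1<\beta\le2$, the regret of IMED has the same order as that of KL-UCB+.
}\end{remark}

\begin{remark}{\rm
The value of $p$ can be understood as follows. A loss $y\gg n$ at the $n$-th pull of the best arm suspends that arm until a round of order $n^{\alpha-1}y$. For $\alpha\le1$ this delays the next pull only if $n$ is at most of order $y^{1/(2-\alpha)}$. For $\alpha\ge1$ the restriction is that $n$ is at most of order $y$. For $\alpha>0$, the sum of $n^{\alpha-1}y$ over these $n$ is of order $y^p$.
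}\end{remark}

We now turn to the proofs. Put
\[
W_{i,n}(\ell)=\max_{0\le\lambda\le1}\prod_{j\le n}\left(1-\lambda+\frac{\lambda Y_{i,j}}{\ell}\right),\qquad
\tau_{i,n}(\ell)=n^{\alpha}W_{i,n}(\ell)\idx{W_{i,n}(\ell)>1}.
\]
Thus $\log W_{i,n}$ is $n$ times the empirical divergence, and $W_{i,n}(\ell)>1$ if and only if the mean of the first $n$ losses exceeds $\ell$. The variable $\tau_{i,n}$ is the waiting time of \cite{honda}: for $\ell>0$ and $t>K$,
\begin{align}
L_i(t)>\ell\iff t<\tau_{i,N_i(t)}(\ell).\label{wait}
\end{align}
By the strong law, $\sup_n\tau_{i,n}(\ell)<\infty$ almost surely when $\ell>m_i$. We omit the subscript $i$ when $i=1$, and omit $\ell$ when it is fixed. The choice $\lambda=1/n$ gives
\begin{align}
W_n(\ell)\ge\max_{j\le n}Y_j/(\e\ell n).\label{crude}
\end{align}

To treat $\alpha\le1$ and $\alpha\ge1$ together, we write
\[
\ab=\max\{1,\alpha\},\qquad\gamma=1+\ab-\alpha,\qquad a(t)=t^{1/\ab}.
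\]
Then $p=1+\alpha/\gamma$ and $h(t)=a(t)\Fb(a(t)^{\gamma})$. The regret will be expressed through
\begin{align*}
A_i(\ell)&=\#\{n\ge1:W_{i,n}(\ell)\le T\},\\
B_T(\ell)&=\max_{n\ge1}\big(\min\{T,\tau_n(\ell)\}-n\big)_+,\\
U_T^{w}(\ell)&=\min\Big\{T,\ \max\{\tau_n(\ell):n\le T,\ W_n(\ell)>wn^{\gamma-1}\}\Big\},
\end{align*}
where $w\ge1$ and $\max\emptyset=0$. Let $U_T=U_T^1$. Since $\tau_n>n$ is equivalent to $W_n>n^{\gamma-1}$, we have $B_T\le U_T$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the instance and on fixed parameters, but not on $T$, $w$ or the running variables.

\paragraph{Decomposition of the regret.}
The first lemma is a version of standard estimates that uses only the mean.

\begin{lemma}\label{lem_A}
If $0<\ell<m_i$, then $n^{-1}\log W_{i,n}(\ell)\to D(F_i,\ell)$ almost surely, and
$\E[A_i(\ell)]\le(1+\mathrm{o}(1))(\log T)/D(F_i,\ell)$.
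\end{lemma}

\begin{proof}
Let $0<d<D(F_i,\ell)$. By concavity there is $\lambda<1$ such that the variables $\log(1-\lambda+\lambda Y_{i,j}/\ell)$ have mean greater than $d$. They are bounded below, so Chernoff's bound gives $\Pr[\log W_{i,n}\le nd]\le\e^{-cn}$. This yields $\E[A_i(\ell)]\le(\log T)/d+C$ and $\liminf_n n^{-1}\log W_{i,n}\ge d$ almost surely.

For the upper limit, fix $k\in\mathbb{N}$. If $\lambda\in[(j-1)/k,j/k]$, $\lambda'=j/(k+1)$ and $z\ge0$, then $1-\lambda+\lambda z\le(1+1/k)(1-\lambda'+\lambda'z)$. The strong law for these $k$ values of $\lambda'$ gives $\limsup_n n^{-1}\log W_{i,n}\le D(F_i,\ell)+\log(1+1/k)$.
\end{proof}

\begin{lemma}\label{lem_red}
Let $m_1<\ell_-<m_2<\ell_+$. For KL-UCB$(\alpha)$,
\begin{align}
\E[\regret(T)]&\le(C^*+\mathrm{o}(1))\log T+(\Delta+\mathrm{o}(1))\E[B_T(\ell_-)],\label{up}\\
\E[\regret(T)]&\ge(C^*-\mathrm{o}(1))\log T+(\Delta-\mathrm{o}(1))\E[B_T(\ell_+)].\label{low}
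\end{align}
For IMED, with $\alpha=1$ in the definitions,
\begin{align}
\E[\regret(T)]\le\sum_{i\ge2}\Delta_i\big(1+\E[A_i(\ell_-)]+\E[U_T(\ell_-)]\big),\label{imed_up}
\end{align}
and \eqref{low} holds with $\Delta/2$ in place of $\Delta$ if $\ell_+$ is large enough.
\end{lemma}

\begin{proof}
\emph{Upper bound.} Call $\min_iL_i(t)$ the level of round $t>K$. We use three counts, valid for each $\ell>0$.
\begin{itemize}
\item Arm $i$ is pulled at most $A_i(\ell)$ times at levels at most $\ell$, since such a pull implies $W_{i,N_i(t)}(\ell)\le T$.
\item There are at most $B_T(\ell)$ suboptimal pulls at levels above $\ell$. Indeed, let $t\le T$ be the last one and $n=N_1(t)$. Then $t<\tau_n(\ell)$ by \eqref{wait}, and exactly $t-n$ of the first $t$ pulls are suboptimal.
\item At most $V(\ell):=\sup_n\tau_{2,n}(\ell)$ rounds have level above $\ell$, again by \eqref{wait}.
\end{itemize}
Take $\ell_0\in(m_1,\ell_-)$, and take $\ell_2>m_2$ such that no $m_i$ lies in $(m_2,\ell_2]$. Let
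\[
A'=\sum_{i:m_i=m_2}A_i(\ell_-)+\sum_{i:m_i>m_2}A_i(\ell_2).
\]
Consider the suboptimal pulls at levels above $\ell_0$. We split them at the level $\ell_-$ if $m_i=m_2$, and at the level $\ell_2$ if $m_i>m_2$. This gives
\begin{align*}
\regret(T)\le{}&\sum_{i\ge2}\Delta_i(1+A_i(\ell_0))+\Delta B_T(\ell_-)\\
&+\Delta_K\min\{B_{\infty}(\ell_0),A'\}+\Delta_K\min\{V(\ell_2),B_T(\ell_-)\}.
\end{align*}
In each minimum the two variables are independent, and the first is almost surely finite and does not depend on $T$. For independent $X,X'\ge0$ we have $\E[\min\{X,X'\}]\le s+\Pr[X>s]\E[X']$. With $s=\sqrt{\log T}$, the second line therefore has expectation $\mathrm{o}(\log T+\E[B_T(\ell_-)])$. Lemma~\ref{lem_A} and $\ell_0\downarrow m_1$ give \eqref{up}.

\emph{Lower bound.} Write $N_i=N_i(T+1)$ and $N'=\sum_{i\ge2}N_i$. The first two counts and Lemma~\ref{lem_A} show that $N'=\mathrm{O}(\log T)$ almost surely. Hence, for large $T$, the last round $t\le T$ at which arm $1$ is pulled has $N_1(t)\ge T/2$. Fix $\ell\in(0,m_1)$. By Lemma~\ref{lem_A}, eventually $W_{N_1(t)}(\ell)>T$, so that $L_i(t)\ge L_1(t)>\ell$ and
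\begin{align}
N_i(t)^{\alpha}W_{i,N_i(t)}(\ell)\ge T/2\qquad(i\ge2).\label{enough}
\end{align}
Applying Lemma~\ref{lem_A} again and letting $\ell\uparrow m_1$, we get $\liminf_TN_i/u_i\ge1$ almost surely, where $u_i=(\log T)/D(F_i,m_1)$. With $u=\sum_{i\ge2}u_i$ we have
\[
\regret(T)\ge\sum_{i\ge2}\Delta_i\min\{N_i,u_i\}+\Delta(N'-u)_+ .
\]
The sum has expectation $(C^*-\mathrm{o}(1))\log T$ by bounded convergence.

Now fix $n_0$ and suppose $V(\ell_+)\le n_0$. If the $(n+1)$-th pull of arm $1$ occurs at round $t$ and $n\ge n_0$, then $L_1(t)\le L_2(t)\le\ell_+$, so $t\ge\tau_n(\ell_+)$. Thus $N'\ge\min\{T,\tau_n(\ell_+)\}-n-1$ for all $n\ge n_0$, and hence $N'\ge B_T(\ell_+)-1-\sum_{n<n_0}\tau_n(\ell_+)$. Each $\tau_n$ is integrable because $W_n\le\prod_{j\le n}(1+Y_j/\ell_+)$. By independence,
\[
\E[(N'-u)_+]\ge\Pr[V(\ell_+)\le n_0]\,\E[B_T(\ell_+)]-\E[\min\{B_{\infty}(\ell_+),u\}]-\mathrm{O}(1).
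\]
The middle term is $\mathrm{o}(u)$ since $B_{\infty}(\ell_+)<\infty$ almost surely. As $n_0$ is arbitrary, \eqref{low} follows.

\emph{IMED.} This policy minimizes $I_i=N_i(t)W_{i,N_i(t)}(\hat m(t))$. An empirically best arm shows that $\min_iI_i\le t$. Suppose that arm $i$ is pulled at a round $K<t\le T$. If $\hat m(t)\le\ell_-$, then $W_{i,N_i(t)}(\ell_-)\le T$. Otherwise $W_{N_1(t)}(\ell_-)>1$ and $N_i(t)\le I_i\le I_1\le\tau_{N_1(t)}(\ell_-)$, so $N_i(t)\le U_T(\ell_-)$. This proves \eqref{imed_up}, and also that $N'=\mathrm{O}(\log T)$ almost surely.

At the last pull of arm $1$ we then have $T/2\le N_1(t)\le I_1\le T$ for large $T$. For fixed $\ell\in(0,m_1)$, eventually $W_{N_1(t)}(\ell)>T$, which forces $\hat m(t)>\ell$. Thus $I_i\ge I_1$ gives \eqref{enough}. Finally, for large $\ell_+$, all empirical mean losses of arm $2$ are at most $\ell_+$ with probability at least $1/2$. On this event the $(n+1)$-th pull of arm $1$ requires $t\ge I_1\ge\tau_n(\ell_+)$. The rest of the argument for \eqref{low} is unchanged.
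\end{proof}

\paragraph{The longest waiting time.}
Fix $\ell>m_1$ and $q>1$ with $q^5m_1\le\ell$. Let $Z_j=q^4Y_j/\ell$, so that $\rho:=\E[Z_j]\in(0,1)$. Put
\[
\Lambda=\{q^{-1},q^{-2},\dots\},\qquad c_0=\frac{q-1}{q^3},\qquad
M_{\lambda}=\sup_{n\ge0}\prod_{j\le n}(1-\lambda+\lambda Z_j).
\]
The margin between $m_1$ and $\ell$ lets us restrict $\lambda$ to the grid $\Lambda$ without losing a factor.

\begin{lemma}\label{lem_grid}
If $W_n>1$, there is $\lambda\in\Lambda$ with $\lambda n\ge c_0$ and $W_n\le\e^{-(q-1)\lambda n}M_{\lambda}$.
\end{lemma}

\begin{proof}
Let $z_j=qY_j/\ell$, so that $\Sigma:=\sum_{j\le n}z_j>qn$. Let $\lambda_0\in(0,1]$ maximize $\prod_{j\le n}(1-\lambda+\lambda z_j)$. The maximum is at least $W_n$. If $\lambda_0<1$, the first-order condition gives
\[
n=\sum_{j\le n}\frac{z_j}{1-\lambda_0+\lambda_0z_j}\ge\frac{\Sigma}{1+\lambda_0\Sigma}.
\]
Hence $\lambda_0\ge(1-1/q)/n$, which also holds if $\lambda_0=1$. Choose $\lambda\in\Lambda$ with $\lambda_0/q^2<\lambda\le\lambda_0/q$. Then $\lambda n\ge c_0$. The number $\omega=1-(q-1)\lambda$ is at least $1/q$, and
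\[
1-\lambda_0\le1-q\lambda\le\omega(1-\lambda),\qquad\lambda_0z_j\le\lambda Z_j/q\le\omega\lambda Z_j .
\]
Adding these inequalities and multiplying over $j$ gives $W_n\le\omega^nM_{\lambda}$.
\end{proof}

Let $\Zt_1,\Zt_2,\dots$ be independent with the size-biased law $z\Pr[Z_1\in\rd z]/\rho$. Let $\nu$ be independent of them, with $\Pr[\nu=k]=(1-\rho)\rho^k$ for $k\ge0$. Define
\[
\Pi_{\lambda}=\prod_{j\le\nu}(1+\lambda\Zt_j),\qquad S=\sum_{j\le\nu}\Zt_j .
\]
Then $\Pi_{\lambda}\le\e^{\lambda S}$, and $S$ is finite and does not depend on $\lambda$.

\begin{lemma}\label{lem_pk}
For $\lambda\in(0,1)$ and $x>0$, we have $\E[M_{\lambda};M_{\lambda}>x]\le\Pr[\Pi_{\lambda}>x]/(1-\rho)$.
\end{lemma}

\begin{proof}
Write $M=M_{\lambda}$. Bounding the supremum by the sum of the positive increments gives
\[
\E[M]\le1+\sum_{n\ge0}(1-\lambda+\lambda\rho)^n\lambda\rho=\frac1{1-\rho}.
\]
Let $Z$ be a copy of $Z_1$ independent of $M$, and let $\xi=1-\lambda+\lambda Z$. Then $M$ has the same law as $\max\{1,\xi M\}$. For $x\ge1$, convexity gives
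\[
0=\E[(\xi M-x)_+-(M-x)_+]\le\E[(\xi-1)M;\xi M>x],
\]
that is, $\E[M;\xi M>x]\le\E[ZM;\xi M>x]$. Hence $\Gamma(x)=\E[M;M>x]$ satisfies
\[
\Gamma(x)=\E[\xi M;\xi M>x]\le\E[ZM;\xi M>x]\le\rho\,\E\left[\Gamma\left(\frac{x}{1+\lambda\Zt_1}\right)\right]\qquad(x\ge1).
\]
The function $\Phi(x)=\Pr[\Pi_{\lambda}>x]/(1-\rho)$ satisfies $\Phi(x)=\rho\,\E[\Phi(x/(1+\lambda\Zt_1))]$ for $x\ge1$. For $x<1$ we have $\Phi(x)=1/(1-\rho)\ge\Gamma(x)$. Therefore the finite number $\sup_x(\Gamma(x)-\Phi(x))_+$ is at most $\rho$ times itself, and so it is zero.
\end{proof}

We use the following facts about a positive, locally bounded, regularly varying function $f$ of index $\zeta$ \cite[Sect.~1.5]{bgt}.
\begin{itemize}
\item The convergence $f(ux)/f(x)\to u^{\zeta}$ is uniform on compact subsets of $(0,\infty)$.
\item For each $\ep>0$, $f(ux)/f(x)\le2\max\{u^{\zeta-\ep},u^{\zeta+\ep}\}$ when $x$ and $ux$ are large (Potter's bound).
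\item If $\zeta\ge-1$, then $\int_1^xf$ is regularly varying with index $\zeta+1$. If $\zeta<-1$, then $\int_x^{\infty}f\sim xf(x)/(-\zeta-1)$ (Karamata's theorem).
\end{itemize}
Under the assumptions of Theorem~\ref{thm2}, they give $\E[Y;Y>y]\sim\beta y\Fb(y)/(\beta-1)$. Also $h$ has index $(1-\gamma\beta)/\ab\in[-1,0)$, so $H$ has an index in $[0,1)$.

\begin{lemma}\label{lem_max}
Let $\ell>m_1$.

\noindent{\rm(a)} $\E[\max_{n\le T}W_n]=\mathrm{o}(\log T)$.

\noindent{\rm(b)} If $\alpha>0$ and \eqref{cond} holds, then $\E[U_T]=\mathrm{o}(\log T)$.

\noindent{\rm(c)} Under the assumptions of Theorem~\ref{thm2}, $\E[U_T^w]\le C_wH(T)+\mathrm{O}(1)$ for each fixed $w\ge1$, where $C_w\to0$ as $w\to\infty$.
\end{lemma}

\begin{proof}
Let $\theta=\e^{(q-1)c_0}>1$ and $\Lambda_T=\Lambda\cap[c_0/T,1]$. By Lemmas~\ref{lem_grid} and \ref{lem_pk},
\[
\E\Big[\max_{n\le T}W_n\Big]\le1+\sum_{\lambda\in\Lambda_T}\E[M_{\lambda};M_{\lambda}>\theta]
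\le1+\frac{1}{1-\rho}\sum_{\lambda\in\Lambda_T}\Pr[\lambda S>\log\theta].
\]
There are $\mathrm{O}(\log T)$ terms, and they tend to zero as $\lambda\to0$. This proves (a).

If $n\le T$ and $W_n>wn^{\gamma-1}$, the $\lambda$ of Lemma~\ref{lem_grid} belongs to $\Lambda_T$ and satisfies
\[
M_{\lambda}>x_{\lambda}:=\theta w(c_0/\lambda)^{\gamma-1},\qquad
\tau_n\le n^{\alpha}\e^{-(q-1)\lambda n}M_{\lambda}\le C\lambda^{-\alpha}M_{\lambda}.
\]
Since $M_{\lambda}\ge1$, Lemma~\ref{lem_pk} gives
\begin{align}
\E[U_T^w]\le C\sum_{\lambda\in\Lambda_T}\min\{T,\lambda^{-\alpha}\}\Pr[\Pi_{\lambda}>x_{\lambda}].\label{Usum}
\end{align}
We claim that, for small $\lambda$,
\begin{align}
\Pr[\Pi_{\lambda}>x_{\lambda}]\le\Pr[S>c\log(\theta w)\lambda^{-\gamma}]+C\idx{\alpha<1}\lambda^{(\gamma+1)r},\label{Ptail}
\end{align}
where, if $\alpha<1$, $r\in(0,1]$ is any fixed number with $\E[Y^{1+r}]<\infty$.

For $\alpha\ge1$ we have $\gamma=1$, and \eqref{Ptail} follows from $\Pi_{\lambda}\le\e^{\lambda S}$. For $\alpha<1$ we may assume $x_{\lambda}\ge4$. If $\Pi_{\lambda}>x_{\lambda}$, then either its largest factor exceeds $x_{\lambda}/2$, or the product of its other factors exceeds $2$. The first case implies $\lambda S>x_{\lambda}/4$ and is covered by the first term of \eqref{Ptail}.

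In the second case put $v_j=(\lambda\Zt_j)^r$, and let $e_k$ be the $k$-th elementary symmetric polynomial in $v_1,\dots,v_{\nu}$. Since $(1+\lambda\Zt_j)^r\le1+v_j\le\e^{v_j}$, we have $e_1-\max_jv_j>r\log2$. Hence $e_2=\frac12\sum_jv_j(e_1-v_j)\ge c(1+e_1)$, and
\[
x_{\lambda}^r<\prod_{j\le\nu}(1+v_j)\le C\sum_{k\ge2}e_k .
\]
Also $\E[e_k]=\E\binom{\nu}{k}(\E[v_1])^k=(\rho\E[v_1]/(1-\rho))^k\le(C\lambda^r)^k$. By Markov's inequality, the second case has probability at most $Cx_{\lambda}^{-r}\lambda^{2r}\le C\lambda^{(\gamma+1)r}$. This proves \eqref{Ptail}.

(b) Condition \eqref{cond} implies $\Pr[Y^p>T]=\mathrm{o}((\log T)/T)$, so all moments of order less than $p$ are finite. For $\alpha<1$ choose $r$ with $\alpha/(\gamma+1)<r<\alpha/\gamma=p-1$. The second term of \eqref{Ptail} then contributes $\mathrm{O}(1)$ to \eqref{Usum}. Summing the geometric series for the first term gives
\[
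\E[U_T]\le C+C\,\E[\min\{S,T^{\gamma}\}^{p-1}]\le C+C\,\E[\nu^p]\,\E[Z_1\min\{Z_1,T^{\gamma}\}^{p-1}].
\]
Considering $z\le x^2$ and $z>x^2$ separately, we have $z\min\{z,x\}^{p-1}\le\min\{z,x^2\}^p+z^{(p+1)/2}$. With $x=T^{\gamma}$, this and \eqref{cond} show that the last expectation is $\mathrm{o}(\log T)$.

(c) The tail of $\Zt_1$ is regularly varying with index $1-\beta$ and is of order $x\Fb(x)$. Potter's bound implies $\Pr[\Zt_1>x/k]\le Ck^{\beta}\Pr[\Zt_1>x]$ for $k,x\ge1$. A union bound therefore gives
\[
\Pr[S>x]\le C\,\E[\nu^{1+\beta}]\Pr[\Zt_1>x]\le Cx\Fb(x)\qquad(x\ge1).
\]
For $\alpha<1$ choose $r<\beta-1$ with $(\gamma+1)r>\gamma(\beta-1)$. Then, for each $w$ and all but finitely many $\lambda\in\Lambda$, the right side of \eqref{Ptail} is at most $C(\log(\theta w))^{1-\beta}\lambda^{-\gamma}\Fb(\lambda^{-\gamma})$. For $\lambda\in\Lambda_T$ and $t=\lambda^{-\ab}$ we have
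\[
\min\{T,\lambda^{-\alpha}\}\lambda^{-\gamma}\Fb(\lambda^{-\gamma})\le C\min\{T,t\}h(t),
\]
where for $\alpha<1$ we used $t\le T/c_0$. These $t$ form a geometric sequence. For large $T$, the terms with $t\le T$ sum to at most $CH(T)$. Since $h$ has negative index, the others sum to at most $CTh(T)\le CH(T)$. Thus we can take $C_w=C(\log(\theta w))^{1-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
For $\alpha=0$ we have $B_T\le\max_{n\le T}W_n$, so (i) follows from Lemmas~\ref{lem_red} and \ref{lem_max}(a). The sufficiency in (ii) and (iii) follows from $B_T\le U_T$ and Lemmas~\ref{lem_A}, \ref{lem_red} and \ref{lem_max}(b), where for IMED we let $\ell_-\downarrow m_1$.

Conversely, by \eqref{low}, asymptotic optimality implies $\E[B_T(\ell)]=\mathrm{o}(\log T)$ for a large fixed $\ell$. Let $1\le s<T/2$ and $n=\lfloor a(s)\rfloor$, so that $n\le s$, $n^{\alpha}\le s$ and $n\ge a(s)/2$. There is a constant $C_1\ge m_1$ with $2\e\ell sn^{1-\alpha}\le C_1a(s)^{\gamma}$. If $\max_{j\le n}Y_j>C_1a(s)^{\gamma}$, then \eqref{crude} gives $W_n>2s/n^{\alpha}\ge2$. Hence $\tau_n>2s$ and $B_T>s$. By Markov's inequality $n\Fb(C_1a(s)^{\gamma})\le1$, and therefore
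\[
\Pr[B_T>s]\ge1-\e^{-n\Fb(C_1a(s)^{\gamma})}\ge\tfrac14a(s)\Fb(C_1a(s)^{\gamma}).
\]
We integrate over $s$ and substitute $v=a(s)^{\gamma p}=s\,a(s)$, for which $\rd v\le2a(s)\rd s$. This gives
\[
\E[B_T]\ge\frac18\int_1^{T/2}\Pr[(Y/C_1)^p>v]\,\rd v\ge c\,\E[\min\{Y^p,T\}]-1,
\]
and \eqref{cond} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
If $H$ is bounded, the theorem follows from Lemmas~\ref{lem_red} and \ref{lem_max}(c). Assume $H(T)\to\infty$. We show that, for $\ell>m_1$ and $\delta=\ell-m_1$,
\begin{align}
\E[B_T(\ell)]\sim\kappa\,\delta^{-\beta}H(T).\label{claim}
\end{align}
The theorem then follows from Lemma~\ref{lem_red} by letting $\ell_{\pm}\to m_2$. We use
\begin{align}
\E[B_T]=\int_0^T\Pr[\,\tau_n>n+s\mbox{ for some }n<T-s\,]\,\rd s.\label{layer}
\end{align}

\emph{Step 1: a single large loss.} The maximum of $\e^{-u}(1+ux/n)$ over $u\ge0$ is $1$ if $x\le n$. If $x>n$, it is $(x/n)\e^{n/x-1}>1$ and is attained at $u=1-n/x$. Accordingly, define
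\[
\phi_n(x)=n^{\alpha-1}x\,\e^{n/x-1}\idx{x>n},
\]
which is nondecreasing in $x$. Steps 2 and 3 will show that a single large loss $y$ makes $\tau_n$ close to $\phi_n(y/\delta)$.

Let $\alpha\le1$ and $1\le j<t$. The solution $x$ of $\phi_j(x)=t$ is $(1+\mathrm{o}(1))\chi(j/t)t^{\gamma}$ as $t\to\infty$, uniformly in $j$, for the following function $\chi$. If $\alpha<1$, then $j/x\le t^{\alpha-1}\to0$, so $\chi(u)=\e u^{1-\alpha}$. If $\alpha=1$, then $\chi(u)$ is the solution in $[1,\e]$ of $\chi(1-\log\chi)=u$. Since $\beta(1-\alpha)\le p(1-\alpha)<1$, Potter's bound and dominated convergence give, for any $d>0$,
\begin{align}
\sum_{j<t}\Pr[\phi_j(Y/d)>t]\sim d^{-\beta}h(t)\int_0^1\chi(u)^{-\beta}\rd u=\kappa\,d^{-\beta}h(t).\label{single}
\end{align}
For $\alpha=1$ the integral was evaluated as $\int_1^{\e}x^{-\beta}\log x\,\rd x$. If the sum is restricted to $\eta t\le j\le(1-\eta)t$, the integral is restricted to $[\eta,1-\eta]$.

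\emph{Step 2: upper bound.} Fix $d\in(0,\delta)$ and $\eta\in(0,1/2)$, and write $a=a(s)$. We divide the $n$ in \eqref{layer} into three ranges.

If $n<\eta a$, then $W_n>s/n^{\alpha}>n^{\gamma-1}/\eta$, so $s<U_T^{1/\eta}$. If $n>a/\eta$, then $\tau_n>n^{\ab}>s/\eta'$ with $\eta'=\eta^{\ab}$, so $s<\eta'U_{T/\eta'}$. By Lemma~\ref{lem_max}(c), these two ranges contribute at most
\[
C_{1/\eta}H(T)+C\eta'H(T/\eta')+\mathrm{O}(1)
\]
to \eqref{layer}, with $C$ independent of $\eta$. Since the index of $H$ is less than $1$, this is asymptotically an arbitrarily small multiple of $H(T)$ when $\eta$ is small.

It remains to treat $\eta a\le n\le N:=\lfloor a/\eta\rfloor$ as $s\to\infty$. Note that $h(s)=a^{1-\gamma\beta+\mathrm{o}(1)}$. Choose $r<\beta$ close to $\beta$ and $\ep>0$ small, so that
\[
\sigma:=r(1-\ep)-1>0,\qquad(\gamma-1)r+2\sigma>\gamma\beta-1.
\]
This is possible because $\beta>1$. Call a loss \emph{large} if it exceeds $a^{1-\ep}$. As $\E[Y^r]<\infty$,
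\begin{align}
N\,\E[(1+Y/a)^r;Y>a^{1-\ep}]\le Ca^{-\sigma}.\label{large}
\end{align}
Fix an integer $k_0>\gamma\beta/\sigma$. By \eqref{large}, the probability of more than $k_0$ large losses among the first $N$ is $\mathrm{o}(h(s))$. Since $\ell-d>m_1$, Chernoff's bound shows the following outside an event of probability at most $N\e^{-ca^{\ep}}=\mathrm{o}(h(s))$: for every $n$ in our range, the losses among the first $n$ that are not large sum to at most $n(\ell-d)-k_0\ell$.

Outside these two exceptional events, we apply $1+x\le\e^x$ to the factors of the losses that are not large and put $u=\lambda nd/\ell$. This gives
\begin{align}
W_n\le\max_{u\ge0}\ \e^{-u}\prod_{j\le n:\ Y_j\ \mathrm{large}}\left(1+\frac{uY_j}{nd}\right).\label{Wlarge}
\end{align}
The right side is at most $C\prod(1+Y_j/a)$, where the product is over the large losses among the first $N$. On the other hand, $\tau_n>s$ requires $W_n>\eta^{\alpha}a^{\gamma-1}$. By Markov's inequality and \eqref{large}, the probability that this happens with exactly $k$ large losses, $2\le k\le k_0$, is at most $Ca^{-(\gamma-1)r-k\sigma}=\mathrm{o}(h(s))$. If there is at most one large loss, then \eqref{Wlarge} shows that $\tau_n>0$ only if that loss is some $Y_j$ with $j\le n$, and then $\tau_n\le\phi_n(Y_j/d)$.

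The middle range thus contributes at most
\begin{align}
\mathrm{o}(H(T))+\sum_{j\ge1}\E\Big[\max_{n\ge j}\big(\min\{T,\phi_n(Y/d)\}-n\big)_+\Big].\label{mid}
\end{align}
For $\alpha\le1$ and $1\le n<x$ we have $\partial\phi_n(x)/\partial n\le n^{\alpha-1}\e^{n/x-1}\le1$, so the maximum is attained at $n=j$. The sum in \eqref{mid} then equals $\int_1^T\sum_{j<t}\Pr[\phi_j(Y/d)>t]\,\rd t$, which is asymptotic to $\kappa d^{-\beta}H(T)$ by \eqref{single}. For $\alpha>1$ we have $\phi_n(x)\le x^{\alpha}\idx{n<x}$. With $X=Y/d$, the sum is at most
\[
\E[X\min\{T,X^{\alpha}\}]=\int_0^T\E[X;X>a(t)]\,\rd t\sim\frac{\beta}{\beta-1}\,d^{-\beta}H(T).
\]
Letting $\eta\downarrow0$ and $d\uparrow\delta$ proves the upper bound in \eqref{claim}.

\emph{Step 3: lower bound.} Fix $d>d'>\delta$, and choose $y_0$ with $\E[\min\{Y,y_0\}]>\ell-d'$. For $j\le n$, let $G_{j,n}$ be the event
\[
\sum_{k\le n,\,k\ne j}\min\{Y_k,y_0\}\ge n(\ell-d').
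\]
It is independent of $Y_j$, and its probability tends to $1$ as $n\to\infty$, uniformly in $j$. Take $\lambda=u\ell/(nd)$ with $0<u<1$. We use $1-\lambda+\lambda Y_j/\ell\ge(1-\lambda)(1+\lambda Y_j/\ell)$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. On $G_{j,n}$, for all large $n$ and all such $u$,
\[
\log W_n\ge\log\left(1+\frac{\lambda Y_j}{\ell}\right)-\frac{\lambda nd'}{\ell}-Cn\lambda^2\ge\log\left(1+\frac{uY_j}{nd}\right)-u.
\]
Hence $\tau_n\ge\phi_n(Y_j/d)$ on this event.

Fix $\eta\in(0,1/2)$. Let $J$ be a set of positive integers not exceeding $a/\eta$, and for $j\in J$ let $n_j$ be an integer with $\max\{j,\eta a\}\le n_j<T-s$. Put
\[
Q=\sum_{j\in J}\Pr[\phi_{n_j}(Y/d)>n_j+s].
\]
Then $Q\le(a/\eta)\Fb(d\eta a)\to0$ as $s\to\infty$. Bonferroni's inequality for the events $G_{j,n_j}\cap\{\phi_{n_j}(Y_j/d)>n_j+s\}$ gives
\begin{align}
\Pr[B_T>s]\ge Q\min_{j\in J}\Pr[G_{j,n_j}]-Q^2=(1-\mathrm{o}(1))Q\label{bonf}
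\end{align}
as $s\to\infty$, uniformly in $T$.

For $\alpha\le1$, take $n_j=j$ and $J=\{j:\eta s\le j\le s/\eta,\ j<T-s\}$. We integrate \eqref{bonf} and substitute $t=j+s$. Every pair with $t<T$ and $\eta t\le j\le(1-\eta)t$ is included, so Step 1 gives
\[
\liminf_{T\to\infty}\frac{\E[B_T]}{H(T)}\ge d^{-\beta}\int_{\eta}^{1-\eta}\chi(u)^{-\beta}\rd u .
\]
For $\alpha>1$, let $s\le(1-\eta)T$, and take $J=\{j\le a/\eta\}$ and $n_j=\max\{j,\lceil(1+\eta)a\rceil\}$. For large $s$ we have $n_j<\eta s\le T-s$ and $n_j^{\alpha}\ge(1+\eta)s>n_j+s$. Since $\phi_n(x)\ge n^{\alpha}$ for $x>n$,
\[
Q=\sum_{j\in J}\Fb(dn_j)\sim d^{-\beta}h(s)\int_0^{1/\eta}\max\{1+\eta,u\}^{-\beta}\rd u .
\]
As $\eta\downarrow0$, the integral tends to $\beta/(\beta-1)$ and $\lim_TH((1-\eta)T)/H(T)$ tends to $1$. In both cases, letting $\eta\downarrow0$ and $d\downarrow\delta$ completes the proof of \eqref{claim}.
\end{proof}

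\begin{proof}[Proof of Theorem~\ref{thm3}]
If $g$ is bounded, the proofs of \eqref{up} and \eqref{low} apply with $g(n)$ in place of $n^{\alpha}$. Since $B_T\le(\sup g)\max_{n\le T}W_n$, Lemma~\ref{lem_max}(a) gives the optimality.

Let $g$ be unbounded and put $\tilde g(n)=\min\{g(n),n\}$. Choose integers $2\le J_1<J_2<\cdots$ with $\tilde g(J_k)\ge4^k$, and let $T_k=4J_k^4$. Arm $2$ has constant loss $1$. For each $k\ge1$, arm $1$ has loss $\e T_k$ with probability $\pi_k=2^{-k-1}/(\e T_k)$, and otherwise it has loss $0$. Thus $m_1=1/2$.

We always have $L_2(t)\le1$. Hence the $(n+1)$-th pull of arm $1$ can occur at round $t$ only if $W_n(1)\le\max\{1,t/g(n)\}\le t/\tilde g(n)$. Let $J_k\le n\le J_k^2$, and suppose that the value $\e T_k$ first appears as $Y_n$. These events are disjoint for different $n$, and each has probability at least $\pi_k/2$. By \eqref{crude}, the $(n+1)$-th pull then does not occur before round $t_n=T_k\tilde g(n)/n$. Since $4n\le t_n\le T_k$, arm $2$ is pulled at least $t_n-n-1\ge t_n/2$ times by round $T_k$. Therefore
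\[
\E[\regret(T_k)]\ge\frac12\sum_{n=J_k}^{J_k^2}\frac{\pi_k}{2}\cdot\frac{4^kT_k}{2n}\ge\frac{2^k}{16\e}\log J_k\ge\frac{2^k}{96\e}\log T_k .\qedhere
\]
\end{proof}

\begin{remark}{\rm
The analysis in \cite{honda} bounds $\E[\sum_n\tau_n]$, and its last remark suggests that finiteness of this expectation is essential for a regret bound. In the present model, for $\ell>m_1$,
\[
\E\Big[\sum_n\tau_n(\ell)\Big]\ge\sum_nn^{\alpha}\Pr\Big[\max_{j\le n}Y_j>n\ell\Big]\ge\frac12\sum_nn^{\alpha+1}\Fb(n\ell),
\]
which is infinite unless $\E[Y^{\alpha+2}]<\infty$. Since $p\le\alpha+1$, Theorem~\ref{thm1} shows that the policy can be asymptotically optimal when this expectation is infinite. The reason is that one large loss raises $\tau_n$ for many consecutive $n$, and the corresponding waiting periods overlap. The variable $B_T$ counts them only once.
}\end{remark}

\begin{thebibliography}{99}
\bibitem{lai} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6:4--22, 1985.
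\bibitem{burnetas} A.~N. Burnetas and M.~N. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Advances in Applied Mathematics}, 17:122--142, 1996.
\bibitem{gc} A.~Garivier and O.~Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. In \emph{COLT}, 2011.
\bibitem{cappe} O.~Capp\'e, A.~Garivier, O.-A. Maillard, R.~Munos, and G.~Stoltz. Kullback--Leibler upper confidence bounds for optimal sequential allocation. \emph{Annals of Statistics}, 41:1516--1541, 2013.
\bibitem{lai87} T.~L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Annals of Statistics}, 15:1091--1114, 1987.
\bibitem{dmed} J.~Honda and A.~Takemura. An asymptotically optimal bandit algorithm for bounded support models. In \emph{COLT}, 2010.
\bibitem{imed} J.~Honda and A.~Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{Journal of Machine Learning Research}, 16:3721--3756, 2015.
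\bibitem{honda} J.~Honda. A note on KL-UCB+ policy for the stochastic bandit. arXiv:1903.07839, 2019.
\bibitem{chk} W.~Cowan, J.~Honda, and M.~N. Katehakis. Normal bandits of unknown means and variances. \emph{Journal of Machine Learning Research}, 18, 2018. arXiv:1504.05823.
\bibitem{semi} J.~Honda and A.~Takemura. Finite-time regret bound of a bandit algorithm for the semi-bounded support model. arXiv:1202.2277, 2012.
\bibitem{switch} A.~Garivier, H.~Hadiji, P.~M\'enard, and G.~Stoltz. KL-UCB-Switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem{ajk} S.~Agrawal, S.~Juneja, and W.~M. Koolen. Regret minimization in heavy-tailed bandits. In \emph{COLT}, 2021.
\bibitem{panda} S.~Panda and S.~Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.
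\bibitem{ramdas} A.~Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.
\bibitem{ming} J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.
\bibitem{asmussen} S.~Asmussen. \emph{Applied Probability and Queues}, 2nd edition. Springer, 2003.
\bibitem{nagaev} S.~V. Nagaev. Large deviations of sums of independent random variables. \emph{Annals of Probability}, 7:745--789, 1979.
\bibitem{fan} L.~Fan and P.~W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
\bibitem{bgt} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\end{thebibliography}

\end{document}
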